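# Optimal sparsity of incomplete Hessians and a dielectric barrier in Coulomb potential energy minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The truncated incomplete Hessian Newton method (T-IHN) replaces a dense Hessian $H$ by a sparse matrix $M$, and its local convergence factor is governed by the spectral radius of $M^{-1}H-I$. This paper determines how small this factor can be for molecular energies with Coulomb interactions. We consider $N$ atoms that fill a convex three-dimensional body, have a positive density of charges, and form small neutral groups. For every uniformly stable system of this kind, ordered or not, the best factor obtainable with $sN$ nonzero blocks has exact order $\min\{1,\log(eN/s)/\sqrt s\}$, for $s$ up to a fixed fraction of $N$. Random sampling of the pair interactions attains this order in expected time $O(sN)$. Distance cutoffs do not. As $N\to\infty$, every symmetric $M$ with range $o(N^{1/3})$, or with $o(N\log^2N)$ nonzero blocks, has a factor of at least $(\varepsilon-1)/(\varepsilon+1)-o(1)$, where $\varepsilon>1$ is the static dielectric constant of the harmonic model. For stable centrosymmetric ionic crystals this barrier is sharp, and the optimal factor drops from it to zero at the scale of $\log^2N$ blocks per atom.

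**Keywords** Incomplete Hessian Newton method · Sparse preconditioner · Spectral sparsification · Dielectric constant · Molecular potential minimization

## 1 Introduction

The truncated incomplete Hessian Newton method (T-IHN) of Xie and Ni [18] seeks a local minimum point $x^*$ of a function with a dense Hessian. It computes its search directions from a sparse symmetric substitute for the Hessian. Let $H$ and $M$ be the Hessian and its substitute at $x^*$. Xie and Zarrouk [19] proved that the method converges Q-linearly when the number

$$\varrho(M)=\text{spectral radius of } M^{-1}H-I \tag{1}$$

is small enough. They applied it to a protein, forming $M$ by deleting the blocks of $H$ between atoms beyond a cutoff radius. Their reason was that the Coulomb blocks decay like $r^{-3}$ with the distance $r$.

That analysis leaves open how small $\varrho(M)$ is, for this or any other sparse matrix, when the number $N$ of atoms is large. The same question arises for the sparse preconditioners used in geometry optimization [8, 14, 15]. It is delicate for two reasons. First, the decay $r^{-3}$ is borderline in three dimensions: every dyadic range of distances contributes equally to a row of $H$. Second, long-wave modes give $H$ very small eigenvalues, so a good approximation in norm can be useless in (1).

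In this paper, we answer the question for bulk systems of small neutral groups (Assumption 1). Let $\varrho_s$ be the infimum of $\varrho(M)$ over all symmetric positive definite (SPD) matrices with at most $sN$ nonzero $3\times3$ blocks. For every such system that is uniformly stable (Assumption 2), we prove

$$\varrho_s\asymp\min\Big\{1,\frac{\log(eN/s)}{\sqrt s}\Big\},\qquad 1\le s\le c_0N. \tag{2}$$

Thus a prescribed small factor $\delta$ costs $\Theta(\delta^{-2}N\log^2N)$ blocks for large $N$. The lower bound allows arbitrary patterns and arbitrary entries. The upper bound comes from a sampling algorithm that never forms $H$.

We then identify the obstruction that cutoffs meet. Along any sequence of bulk systems with SPD Hessians,

$$\liminf_{N\to\infty}\varrho(M)\ge\frac{\varepsilon-1}{\varepsilon+1}>0, \tag{3}$$

where $\varepsilon$ is the static dielectric constant of the harmonic model. This holds if $M$ has range $o(N^{1/3})$, if it has $o(N\log^2N)$ nonzero blocks, or if it merely retains $o(N^2)$ blocks of $H$. In the first two cases the condition number of $M^{-1}H$ is asymptotically at least $\varepsilon$. For stable centrosymmetric crystals we show that (3) is sharp. In such a crystal a damped cutoff with a large fixed radius is almost as good as any cutoff of radius $o(N^{1/3})$.

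The physical effect behind (3) is classical. The electric field stiffens longitudinal polar waves relative to transverse ones [4, 13], and force constants of finite range lose this splitting [20]. Dielectric response is also known to govern the conditioning of self-consistent field iterations [10]. The new point is that the splitting limits all sufficiently sparse matrices, including nonlocal ones in disordered systems, and that it gives the exact optimum in centrosymmetric crystals.

The closest work on (2) concerns entrywise sampling [1, 5]. The theorem of Braverman et al. [5] gives $O(\delta^{-2}N\log^3N)$ entries here, but only for the additive error $\|M-H\|\le\delta\|H\|$. Their lower bound is for a specially constructed matrix. Spectral sparsification [3, 16] controls the relative error, but it starts from positive semidefinite summands, and Coulomb pair Hessians are indefinite. Our sampling law is Kleinberg's small-world distribution [12]. Random batch Ewald methods [11] also sample Coulomb interactions, but they do so in Fourier space in order to estimate forces.

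Section 2 describes the model and the sampling algorithm, and Sect. 3 proves (2). The barrier (3) is established in Sect. 4 and shown to be sharp for crystals in Sect. 5. Section 6 concludes.

## 2 The T-IHN method with a sampled Hessian

Let $x=(X_1,\dots,X_N)$ with $X_i\in\mathbb R^3$ and $N\ge3$, and put $r_{ij}=|X_i-X_j|$. The atoms are partitioned into groups $I_1,I_2,\dots$, and the energy is

$$f=f_0+\sum_{a<b}E_{ab},\qquad E_{ab}=\sum_{i\in I_a,\ j\in I_b}\phi_{ij}(X_i-X_j),\qquad \phi_{ij}(X)=\frac{q_iq_j}{|X|}+\frac{B_{ij}}{|X|^{12}}-\frac{A_{ij}}{|X|^{6}}. \tag{4}$$

The $C^2$ function $f_0$ collects bonded terms, interactions within groups, corrections for excluded pairs, and restraints. Unless stated otherwise, positions and matrices refer to a fixed configuration $x^*$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $A\preceq B$ when $B-A$ is positive semidefinite.

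**Assumption 1** (Bulk system) There are numbers $\ell\ge2$ and $L\ge1$ with the following properties.

1. Distinct atoms satisfy $r_{ij}\ge1$. All atoms lie in a convex set $\Omega$ that contains a ball of radius $L$ and has diameter at most $\ell L$.
2. Every point of $\Omega$ is within distance $\ell$ of an atom in the set $S=\{i:|q_i|\ge1/\ell\}$.
3. Every group has total charge zero and diameter at most $\ell$. Also, $|q_i|,|A_{ij}|,|B_{ij}|\le\ell$.
4. The blocks of $\nabla^2f_0$ have norm at most $\ell$ and vanish when $r_{ij}>\ell$.

The letters $c,C$ denote positive constants that depend only on $\ell$, unless more is indicated. The quantities $N$, $L^3$ and the volume $|\Omega|$ are comparable. A ball of radius $R\ge2\ell$ inside $\Omega$ contains at least $cR^3$ atoms of $S$.

For a displacement $u=(u_1,\dots,u_N)$, define the discrete strain seminorm by

$$\|u\|_D^2=\sum_{i<j,\ r_{ij}\le3\ell}|u_i-u_j|^2 .$$

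**Assumption 2** (Stability) $H$ is SPD, and $u^THu\ge\gamma\|u\|_D^2$ for all $u$ and some $\gamma>0$.

This is the usual stability condition of atomistic analysis; compare [6, 15]. It permits the small eigenvalues caused by long waves. Where it is used, constants may also depend on $\gamma$.

The T-IHN iteration is $x_{k+1}=x_k+\lambda_kp_k$. The direction $p_k$ is a preconditioned conjugate gradient iterate for $M(x_k)p=-g_k$, where $g_k=\nabla f(x_k)$. The steplength satisfies the Wolfe conditions with parameters $\alpha\in(0,\frac12)$ and $\beta\in(\frac12,1)$. We call a run *regular* if

- $x_k\to x^*$ with $\nabla f(x^*)=0$, and the Hessian, the incomplete Hessian and the preconditioner are continuous and SPD at $x^*$;
- the inner residual $M(x_k)p_k+g_k$ is $o(|g_k|)$;
- the unit step is taken whenever it is admissible.

By [19, Theorem 2], a regular run eventually takes unit steps if $\varrho(M)<\min\{1-2\alpha,\beta\}$. Taylor expansion then gives
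$$x_{k+1}-x^*=(I-M^{-1}H)(x_k-x^*)+o(|x_k-x^*|).$$
The matrix $I-M^{-1}H$ is self-adjoint for the norm $\|u\|_M=(u^TMu)^{1/2}$. Hence

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|_M}{\|x_k-x^*\|_M}\le\varrho(M). \tag{5}$$

For a quadratic function with exact solves and unit steps, $\varrho(M)$ is the exact worst-case factor. If $\kappa$ is the condition number of $M^{-1}H$, then $\min_{t>0}\varrho(tM)=(\kappa-1)/(\kappa+1)$. This is also the worst-case factor, in the energy norm, of an exact line search on a quadratic.

For SPD $H$, a nonsingular symmetric $M$ that is not SPD has $\varrho(M)>1$, so we consider only SPD matrices. For these, $\varrho(M)\le\varrho$ is equivalent to

$$(1-\varrho)M\preceq H\preceq(1+\varrho)M. \tag{6}$$

Our incomplete Hessian keeps or drops whole pairs of groups, and reweights the distant pairs that it keeps. Choose a reference atom $i(a)$ in each group. Let $r_{ab}$ and $\tilde r_{ab}$ be the distances between reference atoms at $x^*$ and at the initial guess $x_0$, respectively.

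**Algorithm 1** (Sampled incomplete Hessian) Let $\log^2N\le s\le N$, and set $\Lambda=\log(eN/s)$.

1. [NEAR PAIRS] If $\tilde r_{ab}^3\le s$, set $\omega_{ab}=1$.
2. [FAR PAIRS] Otherwise let $\pi_{ab}=s/(\Lambda\tilde r_{ab}^3)$. Independently for all such pairs $a<b$, set $\omega_{ab}=1/\pi_{ab}$ with probability $\pi_{ab}$, and $\omega_{ab}=0$ otherwise.
3. [ASSEMBLY] At every iterate $x$, use the same weights to form
$$M(x)=\nabla^2f_0(x)+\sum_{a<b}\omega_{ab}\nabla^2E_{ab}(x).$$

## 3 Convergence analysis and optimal sparsity

Assumption 1 holds throughout this section. We begin with two consequences of the geometry.

**Lemma 1** *For all $u$, all $R\ge1$ and all atoms $i,j$,*

$$\text{(a)}\ \sum_{r_{hh'}\le R}|u_h-u_{h'}|^2\le CR^5\|u\|_D^2,\qquad \text{(b)}\ |u_i-u_j|\le C\|u\|_D .$$

*Proof* Let $m=\lceil R\rceil$ and $r_{hh'}\le R$. For $t=0,\dots,m$, choose an atom $h_t$ within distance $\ell$ of $(1-t/m)X_h+(t/m)X_{h'}$, with $h_0=h$ and $h_m=h'$. Consecutive atoms are within distance $3\ell$, and
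$$|u_h-u_{h'}|^2\le m\sum_{t<m}|u_{h_t}-u_{h_{t+1}}|^2.$$
Fix $t\le m/2$ and the atom $h_t$. There are at most $CR^3$ choices of $h'$, and each confines $X_h$ to a ball of radius $2\ell$. For $t>m/2$, exchange the roles of $h$ and $h'$. Thus, for each $t$, a given neighbor pair is used at most $CR^3$ times. This proves (a).

For (b), let $S_n$ be the set of atoms within distance $2^n$ of $X_i$. Here $n$ runs from $-1$ to the first integer with $2^n\ge\ell L$. The first set is $\{i\}$ and the last contains all atoms. Shrinking $\Omega$ towards $X_i$ shows that $|S_n|\ge c8^n$. By (a), the averages $\bar u_n$ of $u$ over $S_n$ satisfy

$$|\bar u_n-\bar u_{n+1}|^2\le\frac1{|S_n||S_{n+1}|}\sum_{h\in S_n,\ h'\in S_{n+1}}|u_h-u_{h'}|^2\le C2^{-n}\|u\|_D^2 .$$

Summing the square roots shows that every $u_i$ is within $C\|u\|_D$ of the global average. □

For $i\in I_a$ and $j\in I_b$ with $a\ne b$, let $K_{ij}=\nabla^2\phi_{ij}(X_i-X_j)$. Taylor expansion and neutrality give

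$$\|K_{ij}\|\le Cr_{ab}^{-3},\qquad \Big\|\sum_{j\in I_b}K_{ij}\Big\|\le Cr_{ab}^{-4},\qquad \Big\|\sum_{i\in I_a,\,j\in I_b}K_{ij}\Big\|\le Cr_{ab}^{-5}. \tag{7}$$

For $r_{ab}<4\ell$ these bounds are trivial.

We next separate the long-range field, as in Ewald's method [7]. Fix a smooth radial function $\chi\ge0$ of integral one, supported in $|X|<1/2$. For $\tau\ge1$, set $\chi_\tau=\tau^{-3}\chi(\cdot/\tau)$ and $\Phi_\tau=|\cdot|^{-1}*\chi_\tau*\chi_\tau$. By Newton's theorem, $\Phi_\tau(X)=1/|X|$ for $|X|\ge\tau$. Define the field matrix and the smoothed polarization by

$$(F_\tau)_{ij}=-q_iq_j\nabla^2\Phi_\tau(X_i-X_j),\qquad P_\tau u=\sum_iq_iu_i\,\chi_\tau(\cdot-X_i),$$

where $i=j$ is included. Let $\Pi(\xi)=\xi\xi^T/|\xi|^2$, and let $\mathcal P$ be the orthogonal projection in $L^2$ with Fourier multiplier $\Pi$.

**Lemma 2** *For complex $u$,*

$$u^*F_\tau u=4\pi\|\mathcal PP_\tau u\|_{L^2}^2. \tag{8}$$

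*Moreover, $\|(H-F_\tau)_{ij}\|\le C_\tau(1+r_{ij})^{-8}$ and $\|H\|\le C$.*

*Proof* The Fourier transform of $-\nabla^2\Phi_\tau$ is $4\pi\hat\chi(\tau\xi)^2\Pi(\xi)$, which gives (8). Beyond distance $\max\{\ell,\tau\}$, only van der Waals terms remain in $H-F_\tau$. The diagonal blocks of $H$ are bounded by the second estimate in (7). This proves the decay bound, and hence $\|H-F_1\|\le C$. Finally, the functions $\chi(\cdot-X_i)$ have disjoint supports, so (8) gives $\|F_1\|\le C$. □

We use three known inequalities. The first is [2, Corollary 3.6], after symmetrization and passage to the symmetric dilation. The others are [17, Theorems I and 5.1].

**Lemma 3** *Let all matrix dimensions be at most $n$, where $n\ge2$. The following hold with an absolute constant $C$.*

(a) *Suppose that $Y$ has independent centered entries bounded by $b$, and that the variances sum to at most $v$ in each row and each column. Then $\mathbb E\|Y\|\le C(\sqrt v+b\sqrt{\log n})$.*

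(b) *Suppose that $Y_j$ are independent and centered, $\|Y_j\|\le b$, and $\sum\mathbb EY_jY_j^T$ and $\sum\mathbb EY_j^TY_j$ have norm at most $v$. Then $\mathbb E\|\sum Y_j\|^2\le C(v\log n+b^2\log^2n)$.*

(c) *If $T_j\succeq0$ are independent, then $\mathbb E\|\sum T_j\|\le C(\|\sum\mathbb ET_j\|+\log n\;\mathbb E\max_j\|T_j\|)$.*

**Theorem 1** (Sampling) *Let Assumption 1 hold, and let $\tilde r_{ab}/2\le r_{ab}\le2\tilde r_{ab}$ for all $a\neq b$. Then the matrix $M$ of Algorithm 1 satisfies*

$$\mathbb E\sup_{\|u\|_D=1}|u^T(M-H)u|\le\frac{C\Lambda}{\sqrt s}. \tag{9}$$

*Its expected number of nonzero blocks is at most $CsN$. So is the expected work to form it, if each block of $\nabla^2f_0$ has bounded cost.*

*Proof* Put $\sigma=s^{1/3}$. Each group has $O(s)$ near partners. Its far partners lie in $O(\Lambda)$ dyadic shells $R<\tilde r_{ab}\le2R$ with $R\ge\sigma$, and each shell contributes $O(s/\Lambda)$ selected partners on average.

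To draw them, store the initial reference atoms in a grid of side $1/4$. It has $O(N)$ cells, each with at most one reference atom. For each shell, run through the $O(R^3)$ surrounding cells by geometric jumps with success probability $s/(\Lambda R^3)$. Accept an occupant $b>a$ that lies in the shell with probability $R^3/\tilde r_{ab}^3$. The expected work per group is $O(s+\Lambda)=O(s)$.

We turn to (9). All sums below are over far pairs. Write $r=r_{ab}$, $\theta=\Lambda/s$, $\Lambda_0=\log N$ and $\zeta_{ab}=\omega_{ab}-1$. Then

$$M-H=\sum_{a<b}\zeta_{ab}\nabla^2E_{ab},\qquad \mathbb E\zeta_{ab}=0,\qquad |\zeta_{ab}|\le8\theta r^3,\qquad \mathbb E\zeta_{ab}^2\le8\theta r^3 .$$

By Lemma 1(b), the displacements modulo translations form a Euclidean space $\mathcal H$ with norm $\|\cdot\|_D$. For $i\in I_a$ set $v_i=u_i-u_{i(a)}$, and collect these vectors in $v_a$. Set $d_{ab}=u_{i(a)}-u_{i(b)}$. For $\|u\|_D=1$, Lemma 1 and summation over dyadic shells give

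$$\sum_a|v_a|^2\le1,\qquad |d_{ab}|\le C,\qquad \sum_{a,b}r^{-5}|d_{ab}|^2\le C\Lambda,\qquad \sum_{a,b}r^{-7}|d_{ab}|^2\le C\sigma^{-2}. \tag{10}$$

For each $a$, we also have $\sum_br^{-3}\le C\Lambda$ and $\sum_br^{-5}\le C\sigma^{-2}$.

Substituting $u_i-u_j=d_{ab}+v_i-v_j$ gives
$$u^T\nabla^2E_{ab}\,u=\sum_{i,j}(u_i-u_j)^TK_{ij}(u_i-u_j)=Q^1_{ab}+Q^2_{ab}+Q^3_{ab},$$
where

$$\begin{aligned}
Q^1_{ab}&=-2\sum_{i,j}v_i^TK_{ij}v_j,\\
Q^2_{ab}&=d_{ab}^T\Big(\sum_{i,j}K_{ij}\Big)d_{ab}+\sum_iv_i^T\Big(\sum_jK_{ij}\Big)v_i+\sum_jv_j^T\Big(\sum_iK_{ij}\Big)v_j,\\
Q^3_{ab}&=2v_a^TU_{ab}d_{ab}+2v_b^TU_{ba}d_{ba}.
\end{aligned}$$

Here $U_{ab}$ stacks the blocks $\sum_{j\in I_b}K_{ij}$ for $i\in I_a$, so $\|U_{ab}\|\le Cr^{-4}$. We estimate the three random sums separately.

*The first sum.* Groups have bounded size. Therefore $\sum\zeta_{ab}Q^1_{ab}$ is a sum of boundedly many bilinear forms, one for each choice of a coordinate of $v_a$ and a coordinate of $v_b$. Each has a triangular matrix with independent centered entries. The entries are bounded by $C\theta$, and their variances sum to at most $C\theta\Lambda$ in every row and column. By Lemma 3(a), the expected contribution to (9) is at most $C(\sqrt{\theta\Lambda}+\theta\sqrt{\Lambda_0})$.

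*The second sum.* Let $T_{ab}$ be the self-adjoint operator on $\mathcal H$ that represents $Q^2_{ab}$. Testing its bilinear form against unit vectors and using (7) and (10), we get
$$\|T_{ab}u\|_D\le C\big(r^{-5}|d_{ab}|+r^{-4}|v_a|+r^{-4}|v_b|\big).$$
It follows that $\|\zeta_{ab}T_{ab}\|\le C\theta/\sigma$. For $\|u\|_D=1$ it also follows that
$$\sum\mathbb E\zeta_{ab}^2\|T_{ab}u\|_D^2\le C\theta\sum\big(r^{-7}|d_{ab}|^2+r^{-5}|v_a|^2+r^{-5}|v_b|^2\big)\le C\theta\sigma^{-2}.$$
By Lemma 3(b), the expected contribution is at most $C\sqrt\Delta$, where
$$\Delta=\sigma^{-2}(\theta\Lambda_0+\theta^2\Lambda_0^2).$$

*The third sum.* The two terms of $Q^3_{ab}$ are handled alike, so consider the first. Its sum is $2\sum_av_a^TY_au$, where the operators
$$Y_au=\sum_{b>a}\zeta_{ab}U_{ab}d_{ab}$$
on $\mathcal H$ are independent. For $\|u\|_D=1$ the sum is at most $2\|\sum_aY_a^TY_a\|^{1/2}$ in absolute value. By (10), $\|\sum_a\mathbb EY_a^TY_a\|\le C\theta\Lambda$.

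Now apply Lemma 3(b) to the block diagonal operator $\bigoplus_aY_a$, whose dimensions are $O(N^2)$. Its summands have norm at most $C\theta/\sigma$. Both variance matrices are block diagonal, with norm at most $C\theta\max_a\sum_br^{-5}\le C\theta\sigma^{-2}$. Hence $\mathbb E\max_a\|Y_a\|^2\le C\Delta$. By Lemma 3(c), the expected contribution is at most $C(\theta\Lambda+\Lambda_0\Delta)^{1/2}$.

Since $\sqrt{\theta\Lambda}=\Lambda/\sqrt s$, it remains to bound $\theta^2\Lambda_0$ and $\Lambda_0\Delta$ by $C\theta\Lambda$. The first bound follows from $s\ge\Lambda_0$. For the second,
$$\frac{\Lambda_0\Delta}{\theta\Lambda}=\frac{\Lambda_0^2}{\Lambda s^{2/3}}+\frac{\Lambda_0^3}{s^{5/3}} .$$
The last term is at most one because $s\ge\Lambda_0^2$. If $s\le\sqrt N$, then $\Lambda\ge\Lambda_0/2$ and the first term is at most two. Otherwise it is at most $N^{-1/3}\log^2N\le C$. □

*Remark 1* Theorem 1 does not use stability. For a free molecule it yields a relative error bound on any subspace where the inequality in Assumption 2 holds, such as a complement of the rigid motions. Estimate (9) also remains valid if some groups carry a net charge, provided that all pairs involving them are kept with weight one. This costs $O(N)$ further blocks for each such group.

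The next theorem shows that no choice of pattern and entries does better.

**Theorem 2** (Lower Bound) *Let Assumption 1 hold and let $H$ be SPD. There are $c_0,c>0$, depending only on $\ell$, such that for $1\le s\le c_0N$ every SPD matrix $M$ with at most $sN$ nonzero blocks satisfies*
$$\varrho(M)\ge c\min\{1,\Lambda/\sqrt s\},\qquad \Lambda=\log(eN/s).$$

*Proof* We may assume that $\varrho=\varrho(M)$ is below a small constant. By (6) and Lemma 2, $\|M\|\le C$ and $\|M-H\|\le C\varrho$. Define scalar matrices indexed by $S$ by
$$m_{ij}=\frac{(M_{ij})_{33}}{q_iq_j},\qquad h_{ij}=\frac{(H_{ij})_{33}}{q_iq_j}.$$
Then $\|m-h\|\le C\varrho$. If $r=r_{ij}>\ell$ and $z$ is the third coordinate of $X_i-X_j$, then
$$h_{ij}=(r^2-3z^2)r^{-5}+O(r^{-8}).$$

Choose a smooth function $0\le\psi\le1$ supported in $\{1<|X|<2,\ |X_3|<|X|/2\}$ and equal to one on the ball of radius $1/4$ about $(3/2,0,0)$. Put $\psi^R_{ij}=\psi((X_i-X_j)/R)$, and let $R_0\le R\le L/4$ with $R_0$ a large constant. Wherever $\psi^R_{ij}\ne0$, we have $h_{ij}\ge cR^{-3}$.

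Take a ball of radius $L$ in $\Omega$. The concentric ball of radius $L/2$ contains at least $cN$ atoms $i\in S$. For each of them, at least $cR^3$ atoms $j\in S$ have $\psi^R_{ij}=1$. Hence $\sum h_{ij}\psi^R_{ij}\ge cN$. On the other hand, Fourier inversion gives

$$\Big|\sum_{i,j}(m-h)_{ij}\psi^R_{ij}\Big|\le\frac1{(2\pi)^3}\int|\hat\psi(\xi)|\,\Big|\sum_{i,j}(m-h)_{ij}e^{\mathrm i\xi\cdot(X_i-X_j)/R}\Big|\,d\xi\le C\varrho N .$$

Since $\varrho$ is small, we conclude that

$$\sum_{R<r_{ij}<2R}|m_{ij}|\ge cN. \tag{11}$$

Let $R_1=\max\{R_0,s^{1/3}\}$. If $c_0$ is small, there are at least $\Lambda/4$ powers of two in $[R_1,L/4]$. Sum (11) over them, and apply the Cauchy–Schwarz inequality to the at most $sN$ nonzero entries of $m$:

$$cN\Lambda\le\sqrt{sN}\Big(\sum_{r_{ij}>R_1}m_{ij}^2\Big)^{1/2}\le\sqrt{sN}\Big[\|m-h\|_F+\Big(\sum_{r_{ij}>R_1}h_{ij}^2\Big)^{1/2}\Big].$$

The Frobenius norm is at most $C\varrho\sqrt N$, and the last sum is at most $CNR_1^{-3}\le CN/s$. Thus $c\Lambda\le C(\varrho\sqrt s+1)$. Decreasing $c_0$ makes $\Lambda$ large enough to absorb the last term. □

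**Corollary 1** (Optimal Sparsity) *Under Assumptions 1 and 2, the two-sided estimate (2) holds with constants depending only on $\ell$ and $\gamma$.*

*Suppose in addition that $x^*$ is a minimum point and that $x_0$ is as in Theorem 1. Let $0<\delta<\min\{1-2\alpha,\beta\}$, and run Algorithm 1 with $s=C\delta^{-2}\log^2N\le N$, where $C$ is large enough. With probability at least $9/10$, the matrix $M$ is SPD and has $O(sN)$ nonzero blocks, and every regular T-IHN run has Q-linear factor at most $\delta$ in the sense of (5).*

*Proof* If the supremum in (9) is $\eta\le\gamma/2$, then $|u^T(M-H)u|\le(\eta/\gamma)u^THu$ for all $u$. Thus $M$ is SPD and $\varrho(M)\le2\eta/\gamma$. Theorem 1, Markov's inequality and (5) now give the second statement.

For the upper bound in (2), apply the same argument with $x_0=x^*$ and with $s$ divided by a large constant. If this budget is below $\log^2N$, or if the resulting bound on $\eta$ exceeds $\gamma/2$, then $\Lambda/\sqrt s\ge c$. In that case it suffices to take $M=\|H\|I$, for which $\varrho(M)<1$. The lower bound is Theorem 2. □

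## 4 The dielectric barrier

Consider a sequence of systems with $N\to\infty$ that satisfy Assumption 1 with a common $\ell$ and have SPD Hessians.

We define the dielectric constant through the energy needed to sustain a uniform polarization when the macroscopic field is removed. Call a pair $(P,W)\in\mathbb R^3\times(0,\infty)$ *attainable* if there are real displacements $w=w^{(N)}$, with $|w_i|$ bounded uniformly in $i$ and $N$, such that

$$\lim_{\tau\to\infty}\limsup_{N\to\infty}\frac{\|P_\tau w-P1_\Omega\|_{L^2}^2}{|\Omega|}=0,\qquad \limsup_{\tau\to\infty}\limsup_{N\to\infty}\frac{w^T(H-F_\tau)w}{|\Omega|}\le W. \tag{12}$$

Set

$$\varepsilon=1+\sup\{4\pi|P|^2/W:\ (P,W)\text{ is attainable}\}. \tag{13}$$

If $\varepsilon=\infty$, we read $(\varepsilon-1)/(\varepsilon+1)$ as one. Definition (13) is the variational form of the static dielectric constant of the harmonic model at zero macroscopic strain. It does not include the thermal reorientation of molecules in a liquid. In Sect. 5 we identify it with the classical constant for centrosymmetric crystals.

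We always have $\varepsilon\ge1+c$. To see this, let $V_i\subset\Omega$ be the Voronoi cells of the atoms in $S$. Take $w_i=|V_i|P/q_i$ on $S$ and $w_i=0$ elsewhere. The cells have bounded diameter, so $P_\tau w-\chi_\tau*(P1_\Omega)=O(|P|/\tau)$ near $\Omega$, and it vanishes elsewhere. This gives the first condition in (12). By Lemma 2, the second holds with $W=C|P|^2$.

Given $w$ as in (12), define modulated displacements and their energy densities by
$$u^\xi_i=e^{\mathrm i\xi\cdot X_i}w_i,\qquad e_A(\xi)=|\Omega|^{-1}(u^\xi)^*Au^\xi .$$
In the rest of this section, constants may depend on the bound for $w$.

**Lemma 4** *Let $w$ attain $(P,W)$, and let $\eta>0$. There are numbers $W_N$ with $\limsup W_N\le W+\eta$ such that*
$$\limsup_{N\to\infty}\big|e_H(\xi)-W_N-4\pi|\Pi(\xi)P|^2\big|\le\eta$$
*for every sequence $\xi=\xi_N$ with $|\xi|\to0$ and $L|\xi|\to\infty$.*

*Proof* Fix a large $\tau$ and set $W_N=e_{H-F_\tau}(0)$. The decay bound of Lemma 2 gives $|e_{H-F_\tau}(\xi)-W_N|\le C_\tau|\xi|\to0$. Also,
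$$\|P_\tau u^\xi-e^{\mathrm i\xi\cdot X}P_\tau w\|_{L^2}\le C_\tau|\xi||\Omega|^{1/2}.$$
By (8) and (12), if $\tau$ is large enough, $e_{F_\tau}(\xi)$ is therefore within $\eta+o(1)$ of

$$4\pi|\Omega|^{-1}\|\mathcal P(e^{\mathrm i\xi\cdot X}P1_\Omega)\|_{L^2}^2 . \tag{14}$$

For $t\le L$, convexity shows that $1_\Omega-\chi_t*1_\Omega$ is supported in a layer of volume $O(tL^2)$. By Plancherel's theorem, the frequencies beyond $K/L$ thus carry only a fraction $O(1/K)$ of $\|1_\Omega\|_{L^2}^2$. Since $L|\xi|\to\infty$, the multiplier $\Pi$ is $\Pi(\xi)+o(1)$ within distance $K/L$ of $\xi$. Letting $K\to\infty$ shows that (14) equals $4\pi|\Pi(\xi)P|^2+o(1)$. □

**Theorem 3** (Dielectric Barrier) *For a sequence of systems as above, let $M=M^{(N)}$ be SPD matrices that satisfy one of the following conditions.*

(a) *$M_{ij}=0$ whenever $r_{ij}>\tau_N$, where $1\le\tau_N=o(N^{1/3})$.*

(b) *$M$ has $o(N\log^2N)$ nonzero blocks.*

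(c) *Every off-diagonal block $M_{ij}$ is $0$ or $H_{ij}$, and $o(N^2)$ of them are nonzero.*

*Then $\liminf\varrho(M)\ge(\varepsilon-1)/(\varepsilon+1)$. In cases* (a) *and* (b), *the condition number $\kappa$ of $M^{-1}H$ satisfies $\liminf\kappa\ge\varepsilon$.*

*Proof* Suppose that $\varrho(M)\le\varrho<1$ along a subsequence, and restrict to it. By (6) and Lemma 2, $\|M\|$ is bounded; we allow constants to depend on $\varrho$. Fix an attainable pair $(P,W)$ with $P\ne0$, and fix $\eta>0$. Choose smooth probability densities $\varphi_1,\varphi_2$ with compact supports in $\mathbb R^3\setminus\{0\}$ such that
$$|\Pi(\xi)P|^2\ge(1-\eta)|P|^2\ \text{ on }\operatorname{supp}\varphi_1,\qquad |\Pi(\xi)P|^2\le\eta|P|^2\ \text{ on }\operatorname{supp}\varphi_2 .$$
They select nearly longitudinal and nearly transverse waves. For $n=1,2$, put $e^n_A(R)=\int e_A(\xi/R)\varphi_n(\xi)\,d\xi$. We claim that there are scales $R=R_N$ with

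$$R\to\infty,\qquad R/L\to0,\qquad e^1_M(R)-e^2_M(R)\to0. \tag{15}$$

In case (a), the restriction of $e_M$ to any line is a bounded trigonometric sum with frequencies at most $\tau_N$. Bernstein's inequality gives $|\nabla e_M|\le C\tau_N$, so $R=\sqrt{\tau_NL}$ satisfies (15).

For the other cases, let $\psi(X)=\int e^{\mathrm i\xi\cdot X}(\varphi_1-\varphi_2)\,d\xi$. This is a Schwartz function with $\psi(0)=0$. Hence $|\psi(X)|\le C\min\{|X|,|X|^{-1}\}$, and

$$|e^1_M(R)-e^2_M(R)|\le\frac CN\sum_{i\ne j}\|M_{ij}\|\,\big|\psi\big((X_j-X_i)/R\big)\big|. \tag{16}$$

In case (b), we have $\|M\|_F\le C\sqrt N$, so the Cauchy–Schwarz inequality gives $\sum\|M_{ij}\|=o(N\log N)$. The sum of $|\psi(X/R)|$ over all powers of two $R$ is bounded uniformly in $X$. Thus the sum of (16) over the powers of two in $[L^{1/3},L^{2/3}]$ is $o(\log N)$. There are at least $c\log N$ such powers, so one of them satisfies (15).

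In case (c), choose $t=t_N\to0$ with $t\ge L^{-1/2}$ such that $M$ has at most $t^7N^2$ nonzero blocks. Take $R=tL$, and use $\|M_{ij}\|\le Cr_{ij}^{-3}$. The pairs with $r_{ij}\le t^2L$ contribute at most $Ct^2L/R=Ct$ to (16). The others contribute at most $Ct^7N(t^2L)^{-3}\le Ct$. This proves the claim.

From (6) and (15),
$$(1-\varrho)e^1_H(R)\le(1-\varrho^2)e^1_M(R)=(1-\varrho^2)e^2_M(R)+o(1)\le(1+\varrho)e^2_H(R)+o(1).$$
Lemma 4 holds for every admissible sequence $\xi_N$, so it holds uniformly on the rescaled supports of $\varphi_1$ and $\varphi_2$. Inserting it, and letting $N\to\infty$ and then $\eta\to0$, we obtain
$$(1-\varrho)\,4\pi|P|^2\le2\varrho W.$$
Taking the supremum in (13) gives $(1-\varrho)(\varepsilon-1)\le2\varrho$, that is, $\varrho\ge(\varepsilon-1)/(\varepsilon+1)$. Conditions (a) and (b) are invariant under scaling of $M$, so the statement on $\kappa$ follows by optimal scaling. □

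*Remark 2* The cutoff matrix of [19] falls under both (a) and (c) when its radius is $o(N^{1/3})$. If $(\varepsilon-1)/(\varepsilon+1)>\min\{1-2\alpha,\beta\}$, no such cutoff can satisfy the sufficient condition of [19, Theorem 2] for large $N$. Case (c) shows that the reweighting in Algorithm 1 is essential.

## 5 Application in ionic crystal energy minimization

Consider an infinite crystal with atoms at $m+y_\mu$, where $m$ ranges over a lattice with cell volume $V$ and $\mu=1,\dots,p$. Distinct atoms are at distance at least one. The charges $q_\mu$ have sum zero and are not all zero, and each cell is a group. All coefficients in (4) are periodic. The matrix $\nabla^2f_0$ is periodic, has finite range, and has zero block row sums.

Let $H^\infty$ be the Hessian of the crystal. Its diagonal blocks are summed cell by cell, and these sums converge by (7). We free the cells with $|m|\le L$ and hold the others fixed, so that $H$ is a principal submatrix of $H^\infty$. The fixed atoms contribute bounded diagonal blocks, which we count in $f_0$. Then Assumption 1 holds with $\ell$ independent of $L$. In this section, constants depend on the crystal but not on $L$ or $\tau$.

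Let $\mathcal B$ be the Brillouin zone. For finitely supported $u$, set $\hat u_\mu(\xi)=\sum_mu_{m\mu}e^{-\mathrm i\xi\cdot(m+y_\mu)}$. The symbol $\hat A$ of a periodic matrix $A$ is defined by
$$u^*Au=|\mathcal B|^{-1}\int_{\mathcal B}\hat u^*\hat A\hat u\,d\xi.$$
A *translation* is a vector in $\mathbb C^{3p}$ whose $p$ components are equal. For $z\in\mathbb C^{3p}$, let $t$ be its orthogonal projection onto the translations, and put

$$\|z\|_\xi^2=|z-t|^2+|\xi|^2|z|^2,\qquad Zz=\sum_\mu q_\mu z_\mu,\qquad \mathcal E(\xi)=\frac{4\pi}VZ^T\Pi(\xi)Z .$$

Neutrality gives $Zt=0$. We also have

$$|z_\mu-e^{\mathrm i\xi\cdot X}z_\nu|^2\le C(1+|X|^2)\|z\|_\xi^2. \tag{17}$$

**Assumption 3** (Phonon Stability) There is $\gamma_0>0$ such that $z^*\hat H^\infty(\xi)z\ge\gamma_0\|z\|_\xi^2$ for all $z$ and all $\xi\in\mathcal B\setminus\{0\}$.

By (17), this implies Assumption 2 with $\gamma$ independent of $L$.

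The following decomposition is classical [4]. We give the proof because we need its remainder estimate.

**Lemma 5** *We have $\hat H^\infty=\Gamma+\mathcal E$, where $\Gamma$ is $C^2$ on $\mathcal B$ and $\Gamma(0)$ is real and annihilates translations. There are periodic block diagonal symmetric matrices $D_\tau$ with $\|D_\tau\|\le C/\tau$ such that $H_\tau=H^\infty-F_\tau+D_\tau$ satisfies*

$$\hat H^\infty-\hat H_\tau=\hat\chi(\tau\xi)^2\mathcal E(\xi)+R_\tau(\xi),\qquad |z^*R_\tau(\xi)z|\le\frac C\tau\|z\|_\xi^2. \tag{18}$$

*Moreover, $\hat H_\tau(0)=\Gamma(0)+O(1/\tau)$.*

*Proof* Split the frequency in (8) as $\xi+G$, with $G$ in the reciprocal lattice. This gives $\hat F_\tau=\hat\chi(\tau\xi)^2\mathcal E+S_\tau$, where
$$S_\tau(\xi)_{\mu\nu}=\frac{4\pi}Vq_\mu q_\nu\sum_{G\ne0}\hat\chi(\tau(\xi+G))^2\,\Pi(\xi+G)\,e^{\mathrm iG\cdot(y_\mu-y_\nu)} .$$
On $\mathcal B$ we have $|\xi+G|\ge|G|/2$. Since $\hat\chi$ is a Schwartz function, $S_\tau$ and its first two derivatives are $O(1/\tau)$ there.

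Let $D_\tau$ have the diagonal blocks $\sum_\nu S_\tau(0)_{\mu\nu}$, and set $R_\tau=S_\tau-\hat D_\tau$. Then the identity in (18) holds, and $R_\tau(0)t=0$. The substitution $G\mapsto-G$ shows that $t^*R_\tau(\xi)t$ is even in $\xi$. Hence
$$|R_\tau(\xi)t|\le C\tau^{-1}|\xi||t|,\qquad |t^*R_\tau(\xi)t|\le C\tau^{-1}|\xi|^2|t|^2.$$
Expanding $z=t+(z-t)$ proves the estimate in (18).

The function $\sum_\nu q_\nu\nabla^2\Phi_\tau(\cdot-y_\nu)$ decays like $|X|^{-4}$, and its Fourier transform vanishes at the origin by neutrality. Poisson summation therefore shows that the cell-by-cell row sums of $F_\tau$ are the blocks of $D_\tau$. Thus $H_\tau$ has zero row sums. For fixed $\tau$ its blocks are $O(r_{ij}^{-8})$, so $\hat H_\tau$ is $C^2$, and $\hat H_\tau(0)$ is real and annihilates translations. Finally,
$$\Gamma=\hat H_\tau+R_\tau+(\hat\chi(\tau\xi)^2-1)\mathcal E .$$
The last term is smooth and vanishes at the origin, because $\hat\chi$ is smooth and radial with $\hat\chi(0)=1$. The remaining assertions follow. □

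For real $z$, let $\xi\to0$ perpendicular to $Zz$ in Assumption 3. This shows that $\Gamma(0)$ is positive definite modulo translations. We may therefore define

$$\varepsilon_0=1+\max_z\frac{4\pi|Zz|^2}{V\,z^T\Gamma(0)z}>1, \tag{19}$$

where the maximum is over real $z\ne0$ orthogonal to the translations. This is the largest eigenvalue of the static dielectric tensor of the rigid-ion model. For a cubic diatomic crystal it is the squared ratio of the longitudinal and transverse optical frequencies [13].

We call the crystal *centrosymmetric* if $X\mapsto-X$ permutes its atoms and preserves the charges and the blocks of $H^\infty$.

**Theorem 4** (Sharpness) *Under Assumption 3, $\varepsilon\ge\varepsilon_0$. If the crystal is also centrosymmetric, then $\varepsilon=\varepsilon_0$, and the following hold with $\varrho_0=(\varepsilon_0-1)/(\varepsilon_0+1)$.*

(a) *For all large $\tau$ and all $L$, there is an SPD matrix $M^\tau$ of range $\tau$ with $\varrho(M^\tau)\le\varrho_0+C/\tau$.*

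(b) *If $\tau_N\to\infty$ and $\tau_N=o(N^{1/3})$, the infimum of $\varrho(M)$ over SPD matrices of range $\tau_N$ tends to $\varrho_0$.*

(c) *The optimal factor with $s=s_N$ blocks per atom satisfies*

$$\lim_{N\to\infty}\varrho_s=\begin{cases}\varrho_0&\text{if } s\to\infty\text{ and } s/\log^2N\to0,\\[2pt] 0&\text{if } s/\log^2N\to\infty.\end{cases}$$

*Proof* Take a maximizer $z$ in (19), and set $w_{m\mu}=z_\mu$ on the free cells. Outside a boundary layer of width $\tau+C$, we have $P_\tau w=Zz/V+O(1/\tau)$ in $\Omega$. The blocks of $H^\infty-F_\tau$ are summable, so by Lemma 5,
$$\lim_{L\to\infty}\frac{w^T(H-F_\tau)w}{|\Omega|}=\frac{z^T(\hat H_\tau(0)-\hat D_\tau)z}V=\frac{z^T\Gamma(0)z}V+O(1/\tau).$$
Hence $(Zz/V,\ z^T\Gamma(0)z/V)$ is attainable, and $\varepsilon\ge\varepsilon_0$.

Now let the crystal be centrosymmetric, and let $J$ be the permutation of the sublattices induced by inversion. Then $J$ fixes translations, $ZJ=Z$, and $\Gamma(-\xi)=J\Gamma(\xi)J$. Write an arbitrary $z\in\mathbb C^{3p}$ as $t+z_++z_-$, where $Jz_\pm=\pm z_\pm$ and $z_+$ is orthogonal to the translations. Note that $Zz=Zz_+$.

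The function $z_+^*\Gamma(\xi)t$ is even in $\xi$ and vanishes at the origin, so it is $O(|\xi|^2|z_+||t|)$. The function $z_+^*\Gamma(\xi)z_-$ is odd, so it is $O(|\xi||z_+||z_-|)$. Expand $z^*\hat H^\infty z$ and drop the nonnegative term $(t+z_-)^*\hat H^\infty(t+z_-)$. This gives
$$z^*\hat H^\infty(\xi)z\ge z_+^*\Gamma(0)z_++z^*\mathcal E(\xi)z-C|\xi|\|z\|_\xi^2 .$$
By (19), applied to real and imaginary parts, $z_+^*\Gamma(0)z_+\ge z^*\mathcal E(\xi)z/(\varepsilon_0-1)$. Assumption 3 then yields
$$\mathcal E(\xi)\preceq(1-\varepsilon_0^{-1}+C|\xi|)\,\hat H^\infty(\xi).$$
Since $\hat\chi(\tau\xi)^2\le\min\{1,C/(\tau|\xi|)\}$, we obtain

$$0\preceq\hat\chi(\tau\xi)^2\mathcal E(\xi)\preceq(1-\varepsilon_0^{-1}+C/\tau)\,\hat H^\infty(\xi). \tag{20}$$

Let $T_\tau$ be the Hessian of the van der Waals pair terms with $r_{ij}>\tau$. By (17), $|z^*\hat T_\tau z|\le C\tau^{-3}\|z\|_\xi^2$. For $\tau\ge\ell$, the matrix $H_\tau-T_\tau$ has range $\tau$. Combining (18), (20) and Assumption 3 gives
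$$(\varepsilon_0^{-1}-C/\tau)H^\infty\preceq H_\tau-T_\tau\preceq(1+C/\tau)H^\infty .$$
Let $M^\tau$ be the restriction of $\frac{\varepsilon_0+1}2(H_\tau-T_\tau)$ to the free atoms. For large $\tau$ it is SPD, and the eigenvalues of $(M^\tau)^{-1}H$ lie within $C/\tau$ of the interval
$$\Big[\frac2{\varepsilon_0+1},\ \frac{2\varepsilon_0}{\varepsilon_0+1}\Big]=[1-\varrho_0,\ 1+\varrho_0].$$
This proves (a).

Apply Theorem 3(a) to $M^\tau$ for fixed $\tau$, and then let $\tau\to\infty$. This gives $\varepsilon\le\varepsilon_0$. Part (b) follows from (a) and Theorem 3(a). The matrix $M^\tau$ has $O(\tau^3N)$ blocks, so the first limit in (c) follows from (a) and Theorem 3(b). The second follows from Corollary 1. □

*Remark 3* The hypotheses of Theorem 4 can be met. Take the rock-salt structure with opposite charges, and let $f_0$ include a harmonic term $K|u_i-u_j|^2$ for each pair of nearest neighbors. The forces vanish by inversion symmetry. The symbol of the nonbonded terms is $O(\|z\|_\xi^2)$ as a quadratic form, by Lemma 5 and parity. The harmonic terms contribute at least $cK\|z\|_\xi^2$. So Assumption 3 holds for large $K$.

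## 6 Conclusion

For stable bulk systems of small neutral groups, we have determined up to constants the best convergence factor of an incomplete Hessian of a given size, and we have given a sampling algorithm that attains it. The $r^{-3}$ decay of the Coulomb Hessian does not make cutoffs accurate in large systems. Their factor is bounded below in terms of the dielectric constant, and in stable centrosymmetric crystals this bound is exact. Passing it takes at least of order $N\log^2N$ blocks, and entries that are not simply copied from the Hessian.

The lower bounds concern symmetric matrices in atomic coordinates. They do not apply to hierarchical representations such as the fast multipole method [9]. We have not shown that the dielectric barrier is sharp for disordered or piezoelectric systems, nor found the optimal factor when $s/\log^2N$ tends to a positive constant. The constants in Theorem 1 have not been optimized, and numerical tests are needed to find the system size at which sampling overtakes a damped cutoff.

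## References

1. Achlioptas, D., McSherry, F.: Fast computation of low-rank matrix approximations. J. ACM **54**(2), Article 9 (2007)
2. Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. **44**, 2479–2506 (2016)
3. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
4. Born, M., Huang, K.: Dynamical Theory of Crystal Lattices. Clarendon Press, Oxford (1954)
5. Braverman, V., Krauthgamer, R., Krishnan, A., Sapir, S.: Near-optimal entrywise sampling of numerically sparse matrices. arXiv:2011.01777 (2021)
6. E, W., Ming, P.: Cauchy–Born rule and the stability of crystalline solids: static problems. Arch. Ration. Mech. Anal. **183**, 241–297 (2007)
7. Ewald, P.P.: Die Berechnung optischer und elektrostatischer Gitterpotentiale. Ann. Phys. **369**, 253–287 (1921)
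8. Goedecker, S., Lançon, F., Deutsch, T.: Linear scaling relaxation of the atomic positions in nanostructures. Phys. Rev. B **64**, 161102 (2001)
9. Greengard, L., Rokhlin, V.: A fast algorithm for particle simulations. J. Comput. Phys. **73**, 325–348 (1987)
10. Herbst, M.F., Levitt, A.: Black-box inhomogeneous preconditioning for self-consistent field iterations in density functional theory. arXiv:2009.01665 (2020)
11. Jin, S., Li, L., Xu, Z., Zhao, Y.: A random batch Ewald method for particle systems with Coulomb interactions. SIAM J. Sci. Comput. **43**, B937–B960 (2021)
12. Kleinberg, J.M.: Navigation in a small world. Nature **406**, 845 (2000)
13. Lyddane, R.H., Sachs, R.G., Teller, E.: On the polar vibrations of alkali halides. Phys. Rev. **59**, 673–676 (1941)
14. Mones, L., Ortner, C., Csányi, G.: Preconditioners for the geometry optimisation and saddle point search of molecular systems. Sci. Rep. **8**, 13991 (2018)
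15. Packwood, D., Kermode, J., Mones, L., Bernstein, N., Woolley, J., Gould, N., Ortner, C., Csányi, G.: A universal preconditioner for simulating condensed phase materials. J. Chem. Phys. **144**, 164109 (2016)
16. Spielman, D.A., Srivastava, N.: Graph sparsification by effective resistances. SIAM J. Comput. **40**, 1913–1926 (2011)
17. Tropp, J.A.: The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711 (2015)
18. Xie, D., Ni, Q.: An incomplete Hessian Newton minimization method and its application in a chemical database problem. Comput. Optim. Appl. **44**, 467–485 (2009)
19. Xie, D., Zarrouk, M.G.: Convergence analysis of truncated incomplete Hessian Newton minimization method and application in biomolecular potential energy minimization. Comput. Optim. Appl., doi:10.1007/s10589-009-9252-7 (2009)
20. Zhou, F., et al.: Compressive sensing lattice dynamics. II. Efficient phonon calculations and long-range interactions. arXiv:1805.08903 (2018)
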